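\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\PC}{\textup{\textsc{Pure-Circuit}}}
\newcommand{\fine}{\hfill{\small$\square$}}

\title{\LARGE\bf The price of restricted cocoercivity:\\ the sample--time trade-off in stochastic Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

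\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to compute a stochastic Nash equilibrium when the pseudogradient is only restricted cocoercive, the assumption under which Franci and Grammatico (2019) analyze the forward--backward algorithm. We work with linear--quadratic network games with $N$ agents, in which everything is known except the mean of a Gaussian vector. Here $O(\eps^{-2}\log N)$ samples determine an $\eps$-equilibrium, whereas the forward--backward algorithm uses $O(N^2\eps^{-4})$.

Our main result is that a polynomial-time algorithm can improve either exponent if and only if the class PPAD is solvable in randomized polynomial time.

We also describe the range between the two sample sizes. Given $S$ samples, let $\Lambda=\min\{N,N/(\eps^2\sqrt S)\}$. We give an algorithm whose running time is $N^{O(\Lambda)}$ times a polynomial, and we show that any algorithm can be used to solve worst-case instances of size $\Lambda/\operatorname{polylog}N$ of a PPAD-complete problem.
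\end{abstract}

\paragraph{Keywords.}
Stochastic Nash equilibrium problems, stochastic variational inequalities, sample complexity, PPAD.

\section{Introduction}

In a stochastic Nash equilibrium problem (SNEP), each agent minimizes an expected cost that depends on the decisions of the others. Typically the agents know the form of their costs, but the distribution of the uncertainty, for instance a demand or a price, is available only through samples. An equilibrium seeking algorithm therefore consumes two resources, samples and time.

Some structure is needed to keep the time under control, because computing Nash equilibria is PPAD-complete even with exact data \cite{dgp,cdt}. The classical choice is monotonicity of the pseudogradient mapping \cite{fp}, which gives access to operator splitting methods and to their distributed versions \cite{bc,yp}. Much effort has gone into weakening it. In particular, Franci and Grammatico \cite{fg} study the stochastic forward--backward (FB) algorithm under \emph{restricted} cocoercivity, in which one of the two points in the defining inequality is required to be a solution. They observe that this assumption is in line with what is needed in the deterministic case, and that FB is in practice cheaper than the extragradient and forward--backward--forward algorithms.

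The known sample bounds suggest that such weak assumptions have a price. For monotone problems, a residual $\eps$ can be reached with $\eps^{-2}$ samples, up to logarithmic factors \cite{cl,jlz}. Under pseudomonotonicity, or under conditions imposed only relative to a solution, the guarantees in \cite{ijot,bmsv,kll,akw} are of order $\eps^{-4}$. With exact data, on the other hand, a condition of the latter type suffices for a running time that is polynomial in $\log(1/\eps)$ \cite{afsz}.

We ask whether the price must be paid in the games that are used as models. The basic example is the linear--quadratic network game \cite{bkd,po}, which describes Cournot competition with linear demand and the provision of local public goods. Like the case study in \cite{fg}, it has an affine pseudogradient. Lower bounds that count oracle calls cannot answer the question for these games. If time is free, one can estimate the unknown mean and solve the estimated game by exhaustive search. The issue is whether few samples and little time can be had \emph{together}.

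For games with $N$ agents and accuracy $\eps$ for every agent, we obtain the following results.
\begin{itemize}
\item Unless PPAD is solvable in randomized polynomial time, a polynomial-time algorithm with $O(N^a\eps^{-b})$ samples exists if and only if $a\ge2$ and $b\ge4$. Both exponents are attained by FB. If PPAD is solvable in randomized polynomial time, $O(\eps^{-2}\log N)$ samples suffice (Corollary \ref{cor_poly}).
\item We add a local search step to FB, and obtain an algorithm for every sample size $S$ down to the order $\eps^{-2}\log N$. Up to a polynomial factor, it runs in time $N^{O(\Lambda)}$, where
\begin{equation}\label{eq_Lambda}
\Lambda:=\min\left\{N,\ \frac{N}{\eps^2\sqrt S}\right\}
\end{equation}
(Theorem \ref{th_upper}).
\item Conversely, any algorithm with $S$ samples solves arbitrary instances of size $\Lambda/\operatorname{polylog}N$ of the PPAD-complete problem \PC{} (Theorem \ref{th_lower}). Hence the whole trade-off is essentially optimal, unless that problem can be solved much faster than by exhaustive search (Corollary \ref{cor_curve}).
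\end{itemize}

At constant accuracy, the gap is exponential: $O(\log N)$ samples with unlimited time, and nearly $N^2$ in polynomial time. Monotone games have no such gap (Remark \ref{rem_mono}). Our lower bounds cover centralized algorithms that process the samples in any way, and they apply a fortiori to games with shared constraints.

Gaps between statistical and computational sample sizes are usually derived from average-case conjectures \cite{br}, or supported by lower bounds for restricted classes of algorithms \cite{dkwb}. Worst-case assumptions have been used for sparse regression \cite{zwj} and for PAC learning \cite{bkst}. We know of no earlier result of this kind for equilibrium seeking. Our proofs rely on the hardness of \PC{} \cite{dfhm}, on short probabilistically checkable proofs \cite{bs,dinur}, and on priors with matching moments \cite{lns,cailow}. The new ingredient is a game that becomes restricted cocoercive when a solution of a hard problem is written into its mean, in a way that the samples do not reveal.

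\section{Notation and preliminaries}

Standing Assumptions define the class of games under study. Assumptions are hypotheses on computational complexity, and they are in force only where they are named.

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the vector of ones, and $[\cdot]_+$ for the componentwise positive part. The logarithm $\log$ has base $2$. Constants in $O(\cdot)$ and $\poly(\cdot)$ are independent of the instance and of $N$, $S$ and $\eps$. If a nonnegative matrix has row sums at most $r_1$ and column sums at most $r_2$, its norm is at most $\sqrt{r_1r_2}$. The projection $\proj_\Omega$ onto a closed convex set is firmly nonexpansive \cite[Proposition 4.16]{bc}.

A point $x^*\in\Omega$ solves the variational inequality $\mathrm{VI}(\Omega,\FF)$ if $\langle\FF(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$.

\begin{definition}[Restricted cocoercivity]
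The mapping $\FF$ is restricted $\beta$-cocoercive on $\Omega$ if
$$\langle\FF(x)-\FF(x^*),x-x^*\rangle\ge\beta\norm{\FF(x)-\FF(x^*)}^2$$
for every $x\in\Omega$ and every solution $x^*$ of $\mathrm{VI}(\Omega,\FF)$.\fine
\end{definition}

\section{Mathematical background: hard equilibrium problems}

The class PPAD contains the problem of finding an approximate fixed point of an explicitly given Lipschitz self-map of a cube \cite{papa}. We use the following complete problem.

\begin{definition}[\PC{} \cite{dfhm}]
An instance consists of $n$ nodes and a set of gates, each involving three distinct nodes, such that every node is an output of exactly one gate. A solution assigns to each node a value in $\{0,1,\bot\}$ so that all gates are satisfied:
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
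\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs are equal to it.\fine
\end{itemize}
\end{definition}

Every instance has a solution, and finding one is PPAD-complete \cite{dfhm}. Exhaustive search takes time $2^{O(n)}$. Network games are known to be PPAD-hard as well \cite{pp,dfhm}, and we need a version of this fact with linear size.

\begin{lemma}[A hard network]\label{lem_net}
From a \PC{} instance with $n$ nodes one can compute in polynomial time a nonnegative integer matrix $W\in\RR^{d\times d}$, $d=O(n)$, with zero diagonal and with row and column sums at most $10$, such that a solution of the instance can be read off from any $u\in\RR^d_{\ge0}$ satisfying
\begin{equation}\label{eq_net}
\norm{u-[\mathbf 1-Wu]_+}_\infty\le\tfrac1{20}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app_net}.\end{proof}

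By a \emph{formula} we mean a list of clauses, each a disjunction of three not necessarily distinct literals. We use the quasilinear PCP theorem in the following form.

\begin{lemma}[Ben-Sasson and Sudan \cite{bs}, Dinur \cite{dinur}]\label{lem_pcp}
There are constants $\gamma\in(0,1)$ and $A$, and a polynomial-time algorithm that maps a formula $\psi$ with $n\ge2$ clauses to a formula $\varphi$ with $O(n\log^An)$ clauses, with the following properties. If $\psi$ is satisfiable, so is $\varphi$. Otherwise, every assignment violates at least a fraction $\gamma$ of the clauses of $\varphi$.\fine
\end{lemma}

Decreasing $\gamma$, we assume that $1/\gamma$ is an integer, and we set $\eps_0:=\gamma/800$.

\section{Stochastic network games}

\subsection{Problem formulation}

There are $N\ge2$ agents, and agent $i$ chooses $x_i\in[0,1]$. We let $\Omega=[0,1]^N$. The cost of agent $i$ is
\begin{equation}\label{eq_cost}
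\JJ_i(x_i,x_{-i})=\EE\Big[\tfrac12x_i^2+x_i\sum\nolimits_{j\ne i}B_{ij}x_j-\xi_ix_i\Big],
\end{equation}
where $\xi_i$ is an uncertain marginal benefit.

\begin{standassumption}[Interactions]\label{ass_B}
The matrix $B$ is known and nonnegative. It has zero diagonal, and its row and column sums are at most $11$.\fine
\end{standassumption}

\begin{standassumption}[Uncertainty]\label{ass_xi}
The vector $\xi$ is Gaussian with identity covariance and unknown mean $q\in[0,2]^N$.\fine
\end{standassumption}

The pseudogradient is $\FF(x)=Mx-q$, where $M=I+B$. The equilibria are the solutions of $\mathrm{VI}(\Omega,\FF)$, and at least one exists.

\begin{standassumption}[Restricted cocoercivity]\label{ass_coco}
$\FF$ is restricted $\beta$-cocoercive on $\Omega$, with $\beta=1/500$.\fine
\end{standassumption}

The numerical constants are those of our hard instances, and we have not optimized them. The vector of best responses to $x$ is $\proj_\Omega(q-Bx)$, so the residual
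$$\res(x):=\norm{x-\proj_\Omega(x-\FF(x))}_\infty$$
is the largest distance of an agent from its best response. We call $x\in\Omega$ an \emph{$\eps$-equilibrium} if $\res(x)\le\eps$.

To count bit operations, we take $1/\eps$ to be a positive integer and the entries of $B$ to be fractions with denominators at most $N/\eps^2$. Samples are rounded to $\poly(N,S,1/\eps)$ binary digits, with an error of at most $1/S$ in each entry. The choice of this polynomial is immaterial.

\begin{definition}[Solver]
An $(N,\eps,S,T)$-solver is a randomized algorithm that receives $B$ and $S$ independent samples of $\xi$, and stops within $T$ steps. For every game satisfying Standing Assumptions \ref{ass_B}--\ref{ass_coco}, it returns an $\eps$-equilibrium with probability at least $2/3$.\fine
\end{definition}

Asymptotic statements refer to a single algorithm that takes $N$, $\eps$ and $S$ as inputs. It is a \emph{polynomial-time solver} if $S,T\le\poly(N,1/\eps)$.

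\begin{remark}\label{rem_mono}
Let $\bar q$ be the sample mean, and call the game with $\bar q$ in place of $q$ the \emph{empirical game}. Its equilibria have residual at most $\norm{\bar q-q}_\infty$ in the true game, so $O(\eps^{-2}\log N)$ samples suffice if time is unlimited. If $\FF$ is monotone, then so is the empirical pseudogradient, and the empirical game is a monotone linear complementarity problem, which is solvable in polynomial time \cite{kmy}. Restricted cocoercivity is instead a property of $M$ on the cone of feasible directions at $x^*$. This cone depends on $q$, and the empirical game need not inherit the property.\fine
\end{remark}

\subsection{Forward--backward algorithm with local search}

Algorithm \ref{alg_FB} is the distributed FB algorithm for SNEPs of \cite{fg} with sample averages. We run it for a finite horizon with a constant batch size.

\begin{algorithm}[h]
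\caption{Stochastic Forward--Backward \cite{fg}}\label{alg_FB}
Initialization: $x^0=0$ and $K=\lfloor\sqrt S\rfloor$.\\
Iteration $k=0,\dots,K-1$: with $\bar\xi^k$ the average of $K$ new samples, agent $i$ sets
$$x_i^{k+1}=\proj_{[0,1]}\big[x_i^k-\beta\big((Mx^k)_i-\bar\xi_i^k\big)\big].$$
Output: $\bar x$, drawn uniformly from $x^0,\dots,x^{K-1}$.
\end{algorithm}

When $S$ is small, $\bar x$ need not be an $\eps$-equilibrium. However, we will see that $\FF(\bar x)$ and $\FF(x^*)$ are close in all but a few coordinates. Algorithm \ref{alg_LS} guesses the corrections in those coordinates and tests each guess by linear programming. Enumerating payoff vectors and testing them by convex programming is an idea used for bimatrix games in \cite{alsv}. Here, it is the FB phase that makes the list short.

\begin{algorithm}[h]
\caption{Forward--Backward with Local Search}\label{alg_LS}
(1) Compute $\bar x$ by Algorithm \ref{alg_FB}, and the mean $\bar q$ of all $S$ samples. Set
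$$\hat F(x)=Mx-\bar q,\qquad\delta=\eps/4,\qquad\rho=\lceil12N/(\beta^2\delta^2K)\rceil.$$
(2) If $\rho<N$: for each $a\in\ZZ^N$ with $\norm{a}_1\le\rho$, set $g=\hat F(\bar x)+\delta a$ and look for $x\in\Omega$ such that
\begin{equation}\label{eq_LP}
\|\hat F(x)-g\|_\infty\le\delta,\qquad x_i=0\text{ if }g_i>2\delta,\qquad x_i=1\text{ if }g_i<-2\delta.
\end{equation}
(3) If $\rho\ge N$: look for $x\in\Omega$ in each of the $3^N$ linear systems obtained by imposing, for every $i$, one of the conditions
$$\{x_i=0,\ \hat F_i(x)\ge0\},\qquad\{\hat F_i(x)=0\},\qquad\{x_i=1,\ \hat F_i(x)\le0\}.$$
Output: the first point found, or $\bar x$ if there is none.
\end{algorithm}

\section{Complexity analysis: upper bound}\label{sec_upper}

We start from a finite-horizon version of the standard FB estimate, which also underlies the analysis in \cite{fg}.

\begin{lemma}\label{lem_FB}
For every equilibrium $x^*$, the output of Algorithm \ref{alg_FB} satisfies
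$$\EE\norm{\FF(\bar x)-\FF(x^*)}^2\le\frac{2N}{\beta^2K},\qquad\EE[\res(\bar x)^2]\le\frac{18N}{\beta^2K}.$$
In particular, Algorithm \ref{alg_FB} is a polynomial-time solver with $S=O(N^2\eps^{-4})$.
\end{lemma}
\begin{proof}See Appendix \ref{app_upper}.\end{proof}

\begin{theorem}\label{th_upper}
Let $S\ge64\eps^{-2}\ln(12N)$, and let $\Lambda$ be as in \eqref{eq_Lambda}. Then Algorithm \ref{alg_LS} is an $(N,\eps,S,T)$-solver with
$$T=N^{O(\Lambda)}\poly(N,S,1/\eps).$$
\end{theorem}
\begin{proof}See Appendix \ref{app_upper}.\end{proof}

Thus a factor $t^2$ in the number of samples of FB can be saved at the cost of a factor $N^{O(t)}$ in time.

\section{Complexity analysis: lower bound}\label{sec_lower}

\subsection{Main result}

The next theorem is a reduction, and it requires no unproved hypothesis.

\begin{theorem}\label{th_lower}
There are a constant $C$ and a randomized algorithm with the following property. Let $N\ge2$, $\eps\le\eps_0$ and $S\ge1$. Given any $(N,\eps,S,T)$-solver as a subroutine, the algorithm solves every \PC{} instance with
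$$n\le\frac{\Lambda}{C\log^CN}$$
nodes, with probability at least $2/3$, in time $\poly(T,N,S,1/\eps)$.

This holds even if the solver is only guaranteed to succeed on those games that, in addition, have a unique equilibrium and a restricted strictly monotone pseudogradient.
\end{theorem}
\begin{proof}See Appendix \ref{app_main}.\end{proof}

\begin{corollary}[Optimality of FB]\label{cor_poly}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that PPAD is not solvable in randomized polynomial time, and let $a,b\ge0$. A polynomial-time solver with $S=O(N^a\eps^{-b})$ exists if and only if $a\ge2$ and $b\ge4$. The condition $a\ge2$ is necessary already at the fixed accuracy $\eps=\eps_0$.
\item[(ii)] If PPAD is solvable in randomized polynomial time, there is a polynomial-time solver with $S=O(\eps^{-2}\log N)$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app_main}.\end{proof}

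By (ii), the hypothesis in (i) cannot be weakened. Quantitative hypotheses give finer conclusions.

\begin{assumption}[Subexponential hardness]\label{ass_sub}
For some $\eta>0$, no randomized algorithm solves \PC{} in time $2^{O(n^\eta)}$.\fine
\end{assumption}

\begin{assumption}[Nearly exponential hardness]\label{ass_exp}
For every $\eta<1$, no randomized algorithm solves \PC{} in time $2^{O(n^\eta)}$.\fine
\end{assumption}

Assumption \ref{ass_sub} follows from the randomized exponential time hypothesis for PPAD \cite{bpr,rub}, which concerns the problem \textsc{EndOfALine}. Assumption \ref{ass_exp} is an analogue of that hypothesis for \PC{}, and we do not claim that it follows from it.

\begin{corollary}[Optimality of the trade-off]\label{cor_curve}
Fix a rational $\alpha\ge0$ and let $\eps=\eps_0/\lceil N^\alpha\rceil$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass_sub}, there is a constant $C'$ such that no polynomial-time solver has $S\le N^2\eps^{-4}/\log^{C'}N$ for all large $N$.
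\item[(ii)] Let $S=\lceil N^s\rceil$, with $s$ rational and $2\alpha<s<2+4\alpha$, and set
$$\kappa=\min\{1,\ 1+2\alpha-s/2\}.$$
For large $N$, Algorithm \ref{alg_LS} is a solver with $T=2^{O(N^\kappa\log N)}$. Under Assumption \ref{ass_exp}, no solver has $T=2^{O(N^{\kappa'})}$ with $\kappa'<\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app_main}.\end{proof}

\begin{remark}
Theorems \ref{th_upper} and \ref{th_lower} remain true if an $\eps$-equilibrium is defined as a point where no agent can reduce its cost by more than $\eps^2/2$. Such a point has residual at most $\eps$, because $\JJ_i$ is $1$-strongly convex in $x_i$. Moreover, the proof of Theorem \ref{th_upper} shows that Algorithm \ref{alg_LS} returns such a point.\fine
\end{remark}

\subsection{The hard games}\label{sec_games}

Let $W\in\RR^{d\times d}$ be as in Lemma \ref{lem_net}, and let $\varphi$ be a formula with $m$ clauses, where $d\le m\le N/10$. Denote by $o_s\ge1$ the number of occurrences of the variable $s$, so that $\sum_so_s=3m$. For $\eps\le\eps_0$, set
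\begin{equation}\label{eq_par}
r=\left\lfloor\frac N{10m}\right\rfloor,\qquad\tau=\frac{400\eps}\gamma\le\frac12,\qquad\mu=\frac{4\tau^2}r\le1.
\end{equation}

The game has three groups of agents. The first proposes an assignment, the second evaluates $\varphi$ on it, and the third is forced to solve \eqref{eq_net} if the proposal is poor.
\begin{itemize}
\item For each variable $s$ there are $ro_s$ pairs of agents, with decisions $(y^+_{s,t},y^-_{s,t})$. The profile $(1,0)$ is a vote for ``true'' and $(0,1)$ is a vote for ``false''. We write $\bar y_s^\pm$ for the averages over $t$.
\item For each clause $j$ there are three agents, with decisions $v_{j,1},v_{j,2},v_{j,3}$. We let $w_{j,l}=\bar y_s^-$ if the $l$-th literal of the clause is $s$, and $w_{j,l}=\bar y_s^+$ if it is $\neg s$. Thus $w_{j,l}\in[0,1]$ is the share of votes against that literal.
\item There are $d$ agents with decisions $u_1,\dots,u_d$.
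\end{itemize}
These are $6mr+3m+d\le N$ agents. The remaining ones are isolated and have $q_i=0$.

The mean depends on a vector $h=(h_{s,t})$ with
\begin{equation}\label{eq_h}
1\le|h_{s,t}|\le1/\mu.
\end{equation}
We define $B$ and $q=q(h)$ by listing the components of $q-Bx$, whose projections onto $[0,1]$ are the best responses:
\begin{equation}\label{eq_game}
\begin{aligned}
y^\pm_{s,t}&:\quad1\pm\mu h_{s,t}-(1-\mu)y^\mp_{s,t},\\
v_{j,l}&:\quad\tau(1-w_{j,l})-\sum\nolimits_{l'<l}v_{j,l'},\\
u_i&:\quad V-(Wu)_i,\qquad V:=\frac14\Big(\tau\Big(1-\frac\gamma4\Big)-\frac1m\sum\nolimits_{j,l}v_{j,l}\Big).
\end{aligned}
\end{equation}
The matrix $B$ does not depend on $h$. It is nonnegative with zero diagonal. In the three groups, its row sums are at most $1$, $3$, $11$, and its column sums are at most $2$, $3$, $10$. Its entries have denominators at most $N/\eps^2$. Hence Standing Assumptions \ref{ass_B} and \ref{ass_xi} hold.

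Let $y^*$ be the profile in which the pair $(s,t)$ plays $(1,0)$ if $h_{s,t}>0$, and $(0,1)$ otherwise. Let $w^*_{j,l}$ be the corresponding shares. We say that $h$ is \emph{aligned} with $\varphi$ if
\begin{equation}\label{eq_aligned}
\frac1m\sum_{j=1}^m\min_lw^*_{j,l}\le\frac\gamma4.
\end{equation}
In this case the third group is inactive at the equilibrium, and its nonmonotone interactions are harmless.

\begin{lemma}[Alignment gives restricted cocoercivity]\label{lem_coco}
If $h$ satisfies \eqref{eq_h} and \eqref{eq_aligned}, the game \eqref{eq_game} satisfies Standing Assumption \ref{ass_coco}. It has a unique equilibrium $x^*$, and $\langle\FF(x)-\FF(x^*),x-x^*\rangle>0$ for all $x\in\Omega\setminus\{x^*\}$.
\end{lemma}

\begin{lemma}[Decoding]\label{lem_dec}
Let $h$ satisfy \eqref{eq_h}, and let $x$ be an $\eps$-equilibrium of the game \eqref{eq_game}. Then at least one of the following holds:
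\begin{enumerate}
\item[(a)] the assignment that makes $s$ true exactly when $\bar y_s^+\ge\bar y_s^-$ violates less than a fraction $\gamma$ of the clauses of $\varphi$;
\item[(b)] $V>0$, and $u/V$ satisfies \eqref{eq_net}.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem_coco} and \ref{lem_dec}]See Appendix \ref{app_games}.\end{proof}

\subsection{Hiding the alignment}

The reduction cannot write down an aligned $h$, because it does not know a good assignment. It only has to produce the samples, however. We therefore draw $h$ at random, so that most signs agree with a given assignment while the law of the samples hardly depends on that assignment. Set
\begin{equation}\label{eq_H}
p=\lceil\log(20N)\rceil,\qquad H=160p^2/\gamma.
\end{equation}

\begin{lemma}[A biased sign with vanishing odd moments]\label{lem_nu}
There is a probability distribution $\nu$ on the integers in $[-H,H]\setminus\{0\}$, with rational weights computable in time $\poly(p)$, such that $\nu((-\infty,0))\le\gamma/80$ and all odd moments of $\nu$ of order less than $2p$ are zero.
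\end{lemma}

Let $\check\nu$ be the image of $\nu$ under a change of sign. For an assignment $\theta$, let $\Pi_\theta$ be the law under which the $h_{s,t}$ are independent, with distribution $\nu$ if $s$ is true in $\theta$ and $\check\nu$ otherwise. Let $Q_\theta$ be the law of the data obtained by drawing $h$ once from $\Pi_\theta$, and then drawing $S$ independent samples from $\mathcal N(q(h),I)$.

\begin{lemma}[Indistinguishability]\label{lem_tv}
Suppose that
\begin{equation}\label{eq_snr}
\mu H\sqrt{2S}\le1.
\end{equation}
Then \eqref{eq_h} holds almost surely under every $\Pi_\theta$, and:
\begin{enumerate}
\item[(i)] if $\theta$ satisfies $\varphi$, then $h\sim\Pi_\theta$ is aligned with probability at least $19/20$;
\item[(ii)] for any two assignments $\theta,\theta'$, the total variation distance between $Q_\theta$ and $Q_{\theta'}$ is at most $1/20$.
\end{enumerate}
\end{lemma}
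\begin{proof}[Proof of Lemmas \ref{lem_nu} and \ref{lem_tv}]See Appendix \ref{app_games}.\end{proof}

Since $\mu$ is of order $\eps^2m/N$, condition \eqref{eq_snr} allows $m$ to be of order $N/(\eps^2\sqrt S\log^2N)$. This is the origin of $\Lambda$ in Theorem \ref{th_lower}. Matching the moments matters here. With the simpler choice $h_{s,t}=\pm1$ according to $\theta$, averaging over $t$ would reveal $\theta$, and a factor of order $r$ would be lost in the sample bound.

\section{An open problem}

In the game \eqref{eq_game}, some agents react weakly to many others, as in an aggregative game. This is how $\mu$ is made to decrease with $N$. We do not know the polynomial-time sample complexity when every agent has a bounded number of neighbors. In particular, it is open whether nearly $N^2$ samples are still needed at constant accuracy on such networks.

\section{Conclusion}

With exact data, restricted cocoercivity makes approximate equilibria of linear--quadratic network games easy to compute. With sampled data, it is much more expensive than monotonicity. Unless PPAD is tractable, the sample bound $N^2\eps^{-4}$ of the plain distributed FB algorithm has the best exponents among all polynomial-time methods, although $O(\eps^{-2}\log N)$ samples contain enough information. Between these two sample sizes, local search trades time for samples, at a rate that is essentially optimal under Assumption \ref{ass_exp}.

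\appendix

\section{Proof of Lemma \ref{lem_net}}\label{app_net}

If a node is an input of several gates, we attach to it a binary tree of PURIFY gates and let each of those gates read its own leaf. A value in $\{0,1\}$ is copied to all the leaves, and the gate conditions have no premise of the form ``the input is $\bot$''. Hence a solution of the new instance restricts to a solution of the old one. We may thus assume that there are $O(n)$ nodes, each an input of at most one gate.

We introduce one coordinate per node and two more per PURIFY gate. For a NOR gate with inputs $a,b$ and output $c$, set $(Wu)_c=2u_a+2u_b$. For a PURIFY gate with input $a$, outputs $b,c$ and additional coordinates $b',c'$, set
$$(Wu)_{b'}=2u_a,\qquad(Wu)_b=2u_{b'},\qquad(Wu)_{c'}=8u_a,\qquad(Wu)_c=2u_{c'}.$$
The diagonal is zero, the row sums are at most $8$, and the column sums are at most $10$.

Let $u\ge0$ satisfy \eqref{eq_net}. We read the coordinate $i$ as $0$ if $u_i\le1/20$, as $1$ if $u_i\ge1/2$, and as $\bot$ otherwise. Then $i$ reads $0$ whenever $(Wu)_i\ge1$, and it reads $1$ whenever $(Wu)_i\le2/5$. This gives both NOR conditions.

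For a PURIFY gate, the same two rules show that $b$ reads $0$ if $u_a\le1/8$ and reads $1$ if $u_a\ge1/2$. They also show that $c$ reads $0$ if $u_a\le1/20$ and reads $1$ if $u_a\ge1/8$. So at least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.\qed

\section{Proofs of Section \ref{sec_upper}}\label{app_upper}

\begin{proof}[Proof of Lemma \ref{lem_FB}]
Let $\EE_k$ be the expectation conditional on the batches before iteration $k$, and set
$$\Delta_k=\FF(x^k)-\FF(x^*),\qquad e_k=q-\bar\xi^k,\qquad\zeta_k=x^k-x^{k+1}-\beta(\Delta_k+e_k).$$
Taking the rounding of the samples into account, we have $\norm{\EE_ke_k}\le\sqrt N/K$ and $\EE_k\norm{e_k}^2\le4N/K$. Since $x^*=\proj_\Omega(x^*-\beta\FF(x^*))$, firm nonexpansiveness gives
$$\|x^{k+1}-x^*\|^2+\norm{\zeta_k}^2\le\|x^k-x^*-\beta\Delta_k-\beta e_k\|^2.$$
By Standing Assumption \ref{ass_coco},
$$\|x^k-x^*-\beta\Delta_k\|^2\le\|x^k-x^*\|^2-\beta^2\norm{\Delta_k}^2\le N.$$
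It follows that
$$\EE_k\big[\|x^{k+1}-x^*\|^2+\norm{\zeta_k}^2\big]\le\|x^k-x^*\|^2-\beta^2\norm{\Delta_k}^2+(2\beta+4\beta^2)\frac NK.$$
As $2\beta+4\beta^2\le1$, summation yields
\begin{equation}\label{eq_sum}
\sum_{k=0}^{K-1}\EE\big[\beta^2\norm{\Delta_k}^2+\norm{\zeta_k}^2\big]\le2N,
\end{equation}
which proves the first bound.

For $t\in[0,1]$ and $g\in\RR$, the number $|t-\proj_{[0,1]}(t-g)|$ is the smaller of $|g|$ and the distance from $t$ to the endpoint in the direction $-g$. Since $\beta\le1$, we obtain
$$\begin{aligned}
\beta\res(x^k)&\le\|x^k-\proj_\Omega(x^k-\beta\FF(x^k))\|\\
&\le\|x^k-x^{k+1}\|+\beta\norm{e_k}\le\norm{\zeta_k}+\beta\norm{\Delta_k}+2\beta\norm{e_k}.
\end{aligned}$$
By \eqref{eq_sum}, $\EE[\res(\bar x)^2]\le6N/(\beta^2K)+48N/K\le18N/(\beta^2K)$. If $K\ge54N/(\beta^2\eps^2)$, Markov's inequality gives $\res(\bar x)\le\eps$ with probability at least $2/3$. Each iteration adds polynomially many digits to the iterates, so the running time is $\poly(N,S,1/\eps)$.
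\end{proof}

\begin{proof}[Proof of Theorem \ref{th_upper}]
Before rounding, the sample mean is within $\eps/\sqrt{32}$ of $q$ in every coordinate, except with probability $2Ne^{-S\eps^2/64}\le1/6$. Rounding adds at most $1/S\le\eps/64$. Together with Lemma \ref{lem_FB} and Markov's inequality, this shows that, with probability at least $2/3$,
\begin{equation}\label{eq_event}
\norm{\bar q-q}_\infty\le\delta\qquad\text{and}\qquad\norm{M(x^*-\bar x)}^2\le\rho\delta^2.
\end{equation}
We show that on this event a point is found, and that every point $x$ that can be found satisfies
\begin{equation}\label{eq_kkt}
\FF_i(x)\,t\ge-\eps|t|\qquad\text{for all $i$ and all $t$ with }x_i+t\in[0,1].
\end{equation}
This suffices. Indeed, the move $t$ to the best response satisfies $\FF_i(x)t\le-t^2$, so that $|t|\le\eps$. Also, any feasible move reduces the cost by $-\FF_i(x)t-t^2/2\le\eps^2/2$.

Step (3) finds an equilibrium of the empirical game. It satisfies $\hat F_i(x)t\ge0$ for all feasible $t$, and \eqref{eq_kkt} follows from \eqref{eq_event}.

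In step (2), any $x$ with $\|\hat F(x)-g\|_\infty\le\delta$ satisfies $\norm{\FF(x)-g}_\infty\le2\delta$. Let $x$ solve \eqref{eq_LP}. If $g_i>2\delta$, then $x_i=0$ and $\FF_i(x)>0$. If $g_i<-2\delta$, then $x_i=1$ and $\FF_i(x)<0$. Otherwise, $|\FF_i(x)|\le4\delta=\eps$. Thus \eqref{eq_kkt} holds.

To see that some system \eqref{eq_LP} is feasible, let $a$ be obtained by rounding each entry of $M(x^*-\bar x)/\delta$ toward zero. Since $a$ is an integer vector, $\norm a_1\le\norm a^2\le\rho$. The corresponding $g$ satisfies $\|\hat F(x^*)-g\|_\infty\le\delta$. If $g_i>2\delta$, then $\FF_i(x^*)>0$, which forces $x_i^*=0$. Likewise, $g_i<-2\delta$ forces $x_i^*=1$. So $x^*$ solves \eqref{eq_LP}.

Finally, every $a$ in step (2) is a sum of $\rho$ vectors, each of which is zero or a signed coordinate vector. In either step, the algorithm therefore solves at most $(2N+1)^{\min\{\rho,N\}}$ linear programs of polynomial size, and $\min\{\rho,N\}\le1+O(\Lambda)$.
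\end{proof}

\section{Proofs of Lemmas \ref{lem_coco}--\ref{lem_tv}}\label{app_games}

\begin{proof}[Proof of Lemma \ref{lem_coco}]
We first exhibit an equilibrium. If $h_{s,t}\ge1$, the two expressions in the first line of \eqref{eq_game}, evaluated at $(1,0)$, are $1+\mu h_{s,t}\ge1$ and $\mu(1-h_{s,t})\le0$. The case $h_{s,t}\le-1$ is symmetric. Hence all agents of the first group best respond at $y^*$.

Define $v^*$ recursively by $v^*_{j,l}=[\tau(1-w^*_{j,l})-\sum_{l'<l}v^*_{j,l'}]_+\le1$. Then $\sum_lv^*_{j,l}=\tau(1-\min_lw^*_{j,l})$, and \eqref{eq_aligned} gives $V\le0$ at $v^*$. Thus $x^*=(y^*,v^*,0,0)$ is an equilibrium, where the last two blocks correspond to the third group and to the isolated agents.

Let $x\in\Omega$ and $z=x-x^*=(z_y,z_v,z_u,z_0)$. Note that $z_u\ge0$. In these blocks,
$$M=\begin{bmatrix}P&0&0&0\\E&L&0&0\\0&G&I+W&0\\0&0&0&I\end{bmatrix}.$$
Set $a^2=\langle Pz_y,z_y\rangle$ with $a\ge0$, $b=\norm{z_v}$ and $c=\norm{z_u}$. The blocks have the following properties.
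\begin{itemize}
\item $P$ is symmetric, with eigenvalues $\mu$ and $2-\mu$. Hence $a^2\ge\mu\norm{z_y}^2$ and $\norm{Pz_y}^2\le2a^2$.
\item $E$ has row sums $\tau$. An agent attached to the variable $s$ is read by at most $o_s$ agents, each with weight $\tau/(ro_s)$, so the column sums are at most $\tau/r$. Hence $\norm E^2\le\mu/4$ and $\norm{Ez_y}\le a/2$.
\item $L$ is block diagonal, and each block is the $3\times3$ lower triangular matrix of ones. Hence $L+L^\top\succeq I$ and $\norm L\le3$.
\item $G$ is the $d\times3m$ matrix with all entries equal to $1/(4m)$. Since $d\le m$, $\norm G\le1/2$.
\item $\norm{I+W}\le11$. Since $W$ and $z_u$ are nonnegative, $\langle(I+W)z_u,z_u\rangle\ge c^2$.
\end{itemize}
Using $ab/2\le a^2/2+b^2/8$ and $bc/2\le c^2/2+b^2/8$, we get
$$\begin{aligned}
\langle Mz,z\rangle&\ge a^2-\tfrac12ab+\tfrac12b^2-\tfrac12bc+c^2+\norm{z_0}^2\\
&\ge\tfrac12a^2+\tfrac14b^2+\tfrac12c^2+\norm{z_0}^2,
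\end{aligned}$$
which is positive unless $z=0$. On the other hand,
$$\begin{aligned}
\norm{Mz}^2&\le2a^2+\big(\tfrac12a+3b\big)^2+\big(\tfrac12b+11c\big)^2+\norm{z_0}^2\\
&\le\tfrac52a^2+\tfrac{37}2b^2+242c^2+\norm{z_0}^2\le500\,\langle Mz,z\rangle.
\end{aligned}$$
If $x$ is an equilibrium, adding the variational inequalities at $x$ and $x^*$ gives $\langle Mz,z\rangle\le0$, so $x=x^*$. The equilibrium is therefore unique, and the last display is Standing Assumption \ref{ass_coco}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_dec}]
If $h_{s,t}>0$, the best response of the agent $y^+_{s,t}$ is at least $1-y^-_{s,t}$. If $h_{s,t}<0$, the same holds with the signs exchanged. In both cases $y^+_{s,t}+y^-_{s,t}\ge1-\eps$. Thus $\max\{\bar y_s^+,\bar y_s^-\}\ge(1-\eps)/2$, and every literal that is false under the assignment in (a) has $w_{j,l}\ge(1-\eps)/2$.

Fix a clause $j$, and let $\Sigma_l=\sum_{l'\le l}v_{j,l'}$, with $\Sigma_0=0$. The second line of \eqref{eq_game} gives $\Sigma_l\le\max\{\Sigma_{l-1},\tau(1-w_{j,l})\}+\eps$, whence
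$$\Sigma_3\le\tau\big(1-\min_lw_{j,l}\big)+3\eps.$$
So $\Sigma_3\le\tau+4\eps$ for every clause, and $\Sigma_3\le\tau/2+4\eps$ for every violated clause.

Suppose that (a) fails. Then $\frac1m\sum_{j,l}v_{j,l}\le\tau(1-\gamma/2)+4\eps$, and by \eqref{eq_par}
$$V\ge\frac{\tau\gamma}{16}-\eps=24\eps.$$
Since $V\le1$ and $Wu\ge0$, the best responses of the third group are $[V\mathbf 1-Wu]_+$. Dividing $\norm{u-[V\mathbf 1-Wu]_+}_\infty\le\eps$ by $V$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_nu}]
Let $R=160p/\gamma$, an integer with $Rp=H$. An odd polynomial $f$ of degree less than $2p$ has the form $f(t)=t\tilde f(t^2)$, with $\deg\tilde f<p$. Lagrange interpolation of $\tilde f$ at the points $(Ri)^2$, $i=1,\dots,p$, gives
\begin{equation}\label{eq_lag}
f(1)=\sum_{i=1}^pc_if(Ri),\qquad c_i=\frac1{Ri}\prod_{\substack{1\le l\le p\\l\ne i}}\frac{R^2l^2-1}{R^2(l^2-i^2)}.
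\end{equation}
Since $\prod_{l\ne i}|l^2-i^2|=(p-i)!\,(p+i)!/(2i^2)$ and $\prod_{l\ne i}l^2=(p!)^2/i^2$, we have
$$|c_i|\le\frac1{Ri}\cdot\frac{2\,(p!)^2}{(p-i)!\,(p+i)!}\le\frac2R.$$
Put mass $1$ at the point $1$ and mass $|c_i|$ at the point $-\operatorname{sign}(c_i)Ri$ for each $i$. Let $\nu$ be this measure, normalized. By \eqref{eq_lag}, $\int f\,d\nu=0$ for every $f$ as above. The mass of the negative half-line is at most $\sum_i|c_i|\le2p/R=\gamma/80$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_tv}]
Condition \eqref{eq_snr} implies $H\le1/\mu$, and hence \eqref{eq_h}.

(i) Every clause $j$ contains a literal that is true in $\theta$. For that literal, $w^*_{j,l}$ is the fraction of pairs of its variable whose sign disagrees with $\theta$, and its expectation is at most $\gamma/80$. So the left-hand side of \eqref{eq_aligned} has expectation at most $\gamma/80$, and Markov's inequality gives the claim.

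(ii) Under $Q_\theta$, the observations belonging to different pairs are independent. They are also independent of the other coordinates, whose law does not depend on $\theta$. It is thus enough to compare the laws for one pair and to add up the distances.

Given $h_{s,t}=a$, the $2S$ observations of the pair form a Gaussian vector with identity covariance. Its mean is shifted, relative to the case $a=0$, by $a$ times a fixed vector of norm $\lambda=\mu\sqrt{2S}$. Let $\ell_a$ be its density with respect to the law for $a=0$, and let $\EE_0$ be the expectation under the latter. Then $\EE_0[\ell_a\ell_{a'}]=e^{\lambda^2aa'}$.

Set $\chi=\nu-\check\nu$. Its even moments vanish by symmetry, and its odd moments of order less than $2p$ vanish by Lemma \ref{lem_nu}. Its $j$-th moment is at most $2H^j$ in absolute value. Expanding the exponential and using $\lambda H\le1$, we obtain
$$\EE_0\Big[\Big(\int\ell_a\,d\chi(a)\Big)^2\Big]=\sum_{j\ge0}\frac{\lambda^{2j}}{j!}\Big(\int a^j\,d\chi(a)\Big)^2\le\sum_{j>2p}\frac4{j!}\le\frac8{(2p+1)!}\le8\cdot4^{-p}.$$
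By the Cauchy--Schwarz inequality, the two possible laws for the pair are at total variation distance at most $\sqrt2\cdot2^{-p}$. There are at most $N/2$ pairs, so the total is at most $N2^{-p}\le1/20$.
\end{proof}

\section{Proofs of Theorem \ref{th_lower} and its corollaries}\label{app_main}

\begin{proof}[Proof of Theorem \ref{th_lower}]
Fix a \PC{} instance with $n\le\Lambda/(C\log^CN)$ nodes, and let $W$ be given by Lemma \ref{lem_net}. Encode the value of each node by two bits. Each gate constrains six bits, so there is a formula $\psi$, with $O(n)$ clauses and variables, whose satisfying assignments describe exactly the solutions of the instance. In particular, $\psi$ is satisfiable.

Let $\psi'$ be obtained from $\psi$ by adding clauses that fix some of its variables. We describe a test that either solves the instance or decides whether $\psi'$ is satisfiable.

Apply Lemma \ref{lem_pcp} to $\psi'$, and repeat the resulting list of clauses until it has length $m\ge d$. Call the result $\varphi$. We have $m=O(n\log^An)$ and $n\le\Lambda\le N$, so $m\le N/10$ if $C$ is large enough. Then $r\ge N/(20m)$, and \eqref{eq_par} and \eqref{eq_H} give
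$$\mu H\sqrt{2S}=O\Big(\frac{\eps^2\sqrt S}N\,m\log^2N\Big)=O\Big(\frac{n\log^{A+2}N}\Lambda\Big).$$
Thus \eqref{eq_snr} holds if $C$ is large enough. Let $B$ be the matrix of Section \ref{sec_games}.

Call a point \emph{useful} if it lies in $\Omega$ and satisfies (a) or (b) of Lemma \ref{lem_dec}. This property does not involve $h$, and it can be checked in polynomial time. Let $\theta^0$ be the assignment in which all variables are true. A \emph{trial} consists of drawing data from $Q_{\theta^0}$ and running the solver on $B$ and these data for at most $T$ steps. The rounded data can be generated in time $\poly(N,S,1/\eps)$, up to an error of $1/20$ in total variation.

Suppose that $\psi'$ is satisfiable, and let $\theta$ satisfy $\varphi$. The assignment $\theta$ is used only in the analysis. If the data were drawn from $Q_\theta$, then by Lemmas \ref{lem_tv}(i) and \ref{lem_coco} the underlying game would, with probability at least $19/20$, be one on which the solver is guaranteed to work. By Lemma \ref{lem_dec}, the output would be useful with probability at least $\frac{19}{20}\cdot\frac23$. Rounding the data and running the solver cannot increase the total variation distance. So, by Lemma \ref{lem_tv}(ii), an actual trial gives a useful output with probability at least
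$$\frac{19}{30}-\frac1{20}-\frac1{20}>\frac12.$$

The test performs $O(\log n)$ independent trials. If some output satisfies (b), Lemma \ref{lem_net} gives a solution of the instance, and we stop. Otherwise, if some output satisfies (a), the test answers ``satisfiable'', which is correct by Lemma \ref{lem_pcp}. In the remaining case it answers ``unsatisfiable''. A wrong answer requires that $\psi'$ be satisfiable and that all trials fail.

We now fix the variables of $\psi$ one at a time. The next variable is set to true if the test reports that the resulting formula is satisfiable, and to false otherwise. There are $O(n)$ tests, so the number of trials can be chosen such that, with probability at least $2/3$, none of them answers wrongly. In that case we either stop with a solution, or end with a satisfying assignment of $\psi$, which is again a solution. The total time is $\poly(T,N,S,1/\eps)$.
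\end{proof}

In the remaining proofs $n$ is large, since instances of bounded size can be solved by exhaustive search.

\begin{proof}[Proof of Corollary \ref{cor_poly}]
(i) For $a\ge2$ and $b\ge4$, a solver is given by Lemma \ref{lem_FB}. Conversely, consider a polynomial-time solver with $S=O(N^a\eps^{-b})$ and a \PC{} instance with $n$ nodes.

If $a<2$, take $\eps=\eps_0$. Then $\Lambda$ is at least a constant times $N^{1-a/2}$, and Theorem \ref{th_lower} applies with $N=n^k$, for any integer $k>2/(2-a)$.

If $b<4$, take $N=n^2$ and $\eps=\eps_0N^{-k}$, for an integer $k>a/(4-b)$. Then $\eps^4S\le1$, so $\Lambda=N$, and Theorem \ref{th_lower} applies again.

In both cases, \PC{} is solved in randomized polynomial time, contrary to the hypothesis.

(ii) With $S=\lceil64\eps^{-2}\ln(12N)\rceil$, we have $\norm{\bar q-q}_\infty\le\eps/4$ with probability at least $5/6$, as in the proof of Theorem \ref{th_upper}. Finding an $\eps/2$-approximate fixed point of the Lipschitz map $x\mapsto\proj_\Omega(\bar q-Bx)$ is a problem in PPAD. By hypothesis, it can be solved in polynomial time with probability at least $5/6$. When both events occur, the result is an $\eps$-equilibrium.
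\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_curve}]
(i) Let $\eta$ be as in Assumption \ref{ass_sub}, without loss of generality rational, and set $C'=2(C+1+1/\eta)$. Given $n$, take $N=2^{\lceil n^\eta\rceil}$. A solver as in the statement has $\Lambda\ge\log^{C'/2}N\ge Cn\log^CN$. By Theorem \ref{th_lower}, it solves \PC{} in time $\poly(N)=2^{O(n^\eta)}$, a contradiction.

(ii) Here $\Lambda$ is of order $N^\kappa$, with $\kappa>0$. Since $s>2\alpha$, Theorem \ref{th_upper} applies for large $N$ and gives the upper bound. Suppose that a solver has $T=2^{O(N^{\kappa'})}$, where we may assume $0<\kappa'<\kappa$. Choose a rational $\kappa''\in(\kappa',\kappa)$, and take $N=\lceil n^{1/\kappa''}\rceil$. Theorem \ref{th_lower} then solves \PC{} in time $2^{O(n^{\kappa'/\kappa''})}$, which contradicts Assumption \ref{ass_exp}.
\end{proof}

\end{document}
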